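# The Minmax Regret 1-Median Problem Beyond Trees: A Near-Linear Algorithm for Cacti and Conditional Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minmax regret 1-median problem with interval vertex weights takes linear time on a tree, while the bound of Yu, Lin, and Wang for a general graph is $O(mn^2+n^3\log n)$. This paper asks which networks behave like trees. We solve the problem on a cactus in $O(n\log^3 n)$ expected time. For every fixed connected graph that is not a cactus, we reduce MaxConv LowerBound, a problem with no known near-linear algorithm, in linear time to the problem on subdivisions of that graph. We also show that the general bound is optimal up to a factor $n^{o(1)}$ at every density, unless a quantified orthogonal vectors problem has a polynomially faster algorithm. Under a corresponding assumption in logarithmic dimension, no exponent below 3 holds for all classes of bounded treewidth.

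**Keywords:** Location theory, minmax regret optimization, medians, cactus graphs, fine-grained complexity.

## 1 Introduction

A 1-median of a network is a point that minimizes the total weighted distance to the vertices. When each weight is known only to lie in an interval, the minmax regret approach selects the point whose largest possible loss, compared with the best location in hindsight, is smallest.

Averbakh and Berman solved this problem in $O(mn^2\log n)$ time on a graph with $n$ vertices and $m$ edges [4], and in $O(n\log^2 n)$ time on a tree [5]. Yu, Lin, and Wang [18] lowered the bounds to $O(mn^2+n^3\log n)$ and $O(n\log n)$. The tree bound was also obtained by Brodal et al. [8], and Bhattacharya et al. [6] later reached $O(n)$. We know of no published improvement for cacti or for graphs of bounded treewidth, although the classical problem takes linear time on a cactus [10].

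The two bounds of [18] thus differ by a factor $n^2$ on sparse graphs. Which networks are on the side of the trees, and how tree-like can a network be while still needing the general bound? We give three answers.

1. On a cactus, the problem can be solved in $O(n\log^3 n)$ expected time, in place of $O(n^3\log n)$ (Theorem 3.8).
2. Let $G_0$ be a fixed connected graph that is not a cactus. On subdivisions of $G_0$, the problem is at least as hard as MaxConv LowerBound [13] (Theorem 4.3). Hence, unless that problem has a near-linear algorithm, the subdivisions of a connected graph admit a near-linear algorithm exactly when the graph is a cactus.
3. For no $\mu\in[1,2]$ and $\varepsilon>0$ is there an $O(n^{\mu+2-\varepsilon})$-time algorithm on graphs with $O(n^\mu)$ edges, unless the four-set version of the quantified orthogonal vectors problem of [7] has a polynomially faster algorithm (Theorem 5.2). If the three-set version is hard in logarithmic dimension, then no exponent below 3 holds for all graph classes of bounded vertex cover number, and hence none for all classes of bounded treewidth (Theorem 5.3).

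Yu et al. [18] close by asking whether the gaps between classical location problems and their minmax regret versions can be bridged. For the 1-median, our answer is yes on cacti, up to logarithmic factors, and conditionally no on general graphs. Several hardness hypotheses were refuted in 2026 [3, 9], so we state the lower bounds as explicit reductions.

Our algorithm adapts the bisectors and the centroid search of [5], and the reduction to one block known for classical medians [11]. It also uses monotone matrix search [2] and parametric search [12, 14]. In Section 5, representing coordinates by a few hub vertices follows [1], and packing groups of bits into integers follows [17].

Section 2 fixes the notation. Sections 3, 4, and 5 prove the three results in order, and Section 6 lists open questions.

## 2 Notation and Definitions

Let $G=(V,E)$ be a connected undirected graph with positive edge lengths. We also write $G$ for the set of all points on its edges, and $d(x,y)$ for the distance between two points. Each vertex $v$ has an interval $[w_v^-,w_v^+]$ with $0<w_v^-\le w_v^+$. Put $r_v=w_v^+-w_v^-$. A *scenario* $S$ selects a weight $w_v^S$ from each interval. Define

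$$F(S,x)=\sum_{v} w_v^S\,d(v,x),\qquad R(x,y)=\max_S\{F(S,x)-F(S,y)\},\qquad Z(x)=\max_{y\in G}R(x,y).$$

Note that $Z(x)\ge0$. The problem is to find an *optimal* point, that is, a point $x\in G$ attaining $Z^*=\min_x Z(x)$. Arithmetic operations take unit time.

Let $F^-(x)=\sum_v w_v^-d(v,x)$ and $t^+=\max\{t,0\}$. Averbakh and Berman [4] showed that

$$Z(x)=\max_{y\in V}R(x,y),\qquad R(x,y)=F^-(x)-F^-(y)+\sum_v r_v\,(d(v,x)-d(v,y))^+. \tag{1}$$

These formulas also hold if zero weights are allowed. A vertex with interval $[0,w]$ *contributes* $w(d(v,x)-d(v,y))^+$ to $R(x,y)$, and one with interval $[w,w]$ contributes $w(d(v,x)-d(v,y))$.

Our reductions use zero weights, which the next lemma removes. Call $x$ *nearly optimal* if $Z(x)<Z^*+1$.

**Lemma 2.1.** *Consider an instance with nonnegative weights and total edge length $\Delta$, and let $\kappa>2n\Delta$. Replace every interval endpoint $w$ by $\kappa w+1$. Every optimal point of the new instance is nearly optimal in the old one.*

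*Proof.* By (1), the new value of $R(x,y)$ is $\kappa R(x,y)+\sum_v(d(v,x)-d(v,y))$. Thus the new maximum regret differs from $\kappa Z$ by at most $n\Delta$, and a point minimizing it has $Z(x)\le Z^*+2n\Delta/\kappa$. ∎

## 3 Minmax Regret 1-Median on a Cactus

A *cactus* is a connected graph in which each edge lies on at most one cycle. We duplicate every bridge. This is harmless, since a point on the copy has the same distances to all vertices as its twin. Every block is then a cycle.

The *projection* of a vertex onto a block $B$ is the nearest vertex of $B$. Let $V(B,s)$ be the set of vertices with projection $s$, and let $r(B,s)$ be the sum of $r_v$ over this set. The vertices of $B$ and their antipodes cut $B$ into at most $2|V(B)|$ closed arcs, called *cells*. We regard a cell as a real interval. On a cell, every $d(v,\cdot)$ is linear, so every $R(\cdot,y)$ is convex, and so is $Z$.

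Subsection 3.1 shows how to evaluate regrets. Subsection 3.2 finds a block containing an optimal point, and Subsection 3.3 searches this block.

### 3.1 Evaluating Regrets

A *probe* for a cell $J$ and a vertex $y$ is a procedure that accesses a point $x\in J$ only by comparing it with numbers, and returns $\alpha,\beta$ such that $R(x,y)=\alpha x+\beta$. Breaking its ties to the left or to the right gives the one-sided slopes of $R(\cdot,y)$ at $x$.

**Lemma 3.1.** *Let $B_0$ be a block. After $O(n\log n)$-time preprocessing, there is an $O(\log n)$-time probe for every cell of $B_0$ and every $y\in V$.*

*Proof.* For points $p,q$ of a block $B$ and a number $\delta$, consider the *block sum*

$$\Phi_B(p,q,\delta)=\sum_{s\in V(B)}r(B,s)\,(d(s,p)-d(s,q)+\delta)^+ .$$

The points $p,q$ and their antipodes cut $B$ into at most four arcs. On each arc the bracket is affine in the position of $s$, so the vertices at which it is positive are consecutive and can be found by binary search. With prefix sums of $r(B,s)$ and of $r(B,s)$ times the position of $s$, a block sum takes $O(\log n)$ time.

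Let $F^r(z)=\sum_v r_vd(v,z)$. For $p,q$ in one block, $F^r(p)-F^r(q)$ is a sum of the same kind without the positive part, and so is $F^-(p)-F^-(q)$. Hence $F^r$ and $F^-$ can be tabulated at all vertices in $O(n\log n)$ time. We also root the tree of blocks at $B_0$, and store all distances to $B_0$ and pointers to all $2^j$-th ancestors.

Let $x\in B_0$. Let $B_0,\dots,B_k$ be the shortest chain of blocks with $y\in B_k$. Let $p_i$ be the vertex shared by $B_{i-1}$ and $B_i$, and put $p_0=x$ and $p_{k+1}=y$. Using the pointers, find the largest $i\le k$ with $d(x,p_i)\le d(p_i,y)$. Put $B=B_i$, $p=p_i$, $q=p_{i+1}$, and $\delta=d(p,x)-d(q,y)$. Then $d(q,x)\ge d(q,y)$.

Let $e(v)=d(v,q)+d(q,y)-d(v,y)$. This is nonnegative, and it vanishes outside $V(B,q)$. We claim that for $v\in V(B,s)$,

$$(d(v,x)-d(v,y))^+=(d(s,p)-d(s,q)+\delta)^++e(v).$$

If $s=q$, both sides equal $d(q,x)-d(q,y)+e(v)$. If $i\ge1$ and $s=p$, both brackets are at most $d(p,x)-d(p,y)\le0$. In all other cases, the shortest paths from $v$ to $x$ and to $y$ pass through $s$, and the two brackets are equal. Summing the claim and using (1), we get

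$$R(x,y)=F^-(x)-F^-(y)+\Phi_B(p,q,\delta)+F^r(q)-F^r(y)+d(q,y)\sum_v r_v .$$

For $x$ in a fixed cell, every test in this computation compares two affine functions of $x$, and the result is affine in $x$. ∎

**Lemma 3.2.** *Given a cell $J$ of $B_0$, a vertex $y$, and a number $\lambda$, the intervals $\{x\in J:R(x,y)\le\lambda\}$ and $\{x\in J:R(x,y)<\lambda\}$ can be computed in $O(\log^2n)$ time.*

*Proof.* Let $x^\circ$ be the leftmost minimizer of $R(\cdot,y)$ on $J$, and run the probe on this unknown point. By convexity, a comparison of $x^\circ$ with a number $\theta$ can be answered from the value and the one-sided slopes at $\theta$, in $O(\log n)$ time. In the end we know $x^\circ$, or an interval containing it on which $R(\cdot,y)$ is a known linear function. Either way $x^\circ$ is determined.

If the minimum is at most $\lambda$, the endpoints of the first interval are found in the same way. The second interval is empty, or differs from the first at most in its endpoints. ∎

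**Lemma 3.3.** *The function $Z$ can be minimized over a cell of $B_0$ in $O(n\log^2n)$ time.*

*Proof.* Run the probes of all $y\in V$ on the unknown leftmost minimizer $x^\circ$ of $Z$. The value and slopes of $Z$ at a number $\theta$ take $O(n\log n)$ time, and they decide the comparison of $x^\circ$ with $\theta$. We stop if $x^\circ=\theta$.

Following Cole [12], give weight $2^{-j}$ to an unfinished probe that has received $j$ answers. In each round, compare $x^\circ$ with the weighted median of the pending numbers. This answers probes holding at least half of the weight, so the total weight falls to at most $3/4$ of its value. The total is initially $n$, and an unfinished probe has weight $n^{-O(1)}$. Hence there are $O(\log n)$ rounds.

We are left with an interval containing $x^\circ$ on which all $n$ functions are known and linear. Two-variable linear programming [15] completes the computation. ∎

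### 3.2 Finding an Optimal Block

A *branch* of a vertex $c$ is a connected component of the point set $G\setminus\{c\}$. The following lemma is used both here and in Subsection 3.3.

**Lemma 3.4.** *Let $y$ be a vertex in a branch $H$ of $c$. Let $x\ne x'$ be points outside $H$ such that $x$ lies on a shortest path from $c$ to $x'$. If $R(x,y)\ge R(x,c)$, then $R(x',y)>R(x,y)$.*

*Proof.* Let $S$ attain $R(x,y)$. Then $F(S,x)-F(S,y)\ge R(x,c)\ge F(S,x)-F(S,c)$, so $F(S,y)\le F(S,c)$.

Moving from $c$ to $y$ increases the distance to each vertex outside $H$ by $d(c,y)$, and decreases the other distances by at most this amount. Hence $H$ carries at least half of the weight under $S$. Since $c$ has positive weight, $H\cup\{c\}$ carries more than half.

Moving from $x$ to $x'$ increases the distance to each vertex of $H\cup\{c\}$ by $d(x,x')$, and decreases the other distances by at most this amount. Therefore $F(S,x')>F(S,x)$, and $R(x',y)\ge F(S,x')-F(S,y)>R(x,y)$. ∎

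The case $x=c$ reads as follows.

$$\text{If } y\in H \text{ and } R(c,y)\ge0, \text{ then } Z(x')>R(c,y) \text{ for all } x'\notin H\cup\{c\}. \tag{2}$$

**Lemma 3.5.** *A block containing an optimal point can be found in $O(n\log^2n)$ time.*

*Proof.* We first describe a test for a block $B$. Let $(s^*,y^*)$ maximize $R(s,y)$ over all $s\in V(B)$ and $y\in V(B,s)$, and let $\rho\ge0$ be the maximum. By Lemma 3.1, $\rho$ and $Z(s^*)$ can be computed in $O(n\log n)$ time.

Suppose that $Z(s^*)=\rho>0$. Let $H^*$ be the branch of $s^*$ containing $y^*$, which is disjoint from $B$. By (2), all optimal points lie in $H^*\cup\{s^*\}$.

Otherwise $\rho=0$ or $Z(s^*)>\rho$, and we claim that $B$ contains an optimal point. Let $x\notin B$. Then $x$ lies in a branch $H$, disjoint from $B$, of some $s\in V(B)$. It suffices to show that $Z(x)\ge Z(s)$. Let $y\in V$ attain $Z(s)$. If $y\notin H\cup\{s\}$, then (2) gives $Z(x)>Z(s)$. If $y\in H\cup\{s\}$, then $Z(s)\le\rho$. In this case $\rho>0$ is impossible, because it would give $s\neq s^*$, and then (2) for $s^*$ and $y^*$ would give $Z(s)>\rho$. So $Z(s)=0\le Z(x)$.

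Now maintain a connected union $\hat G$ of blocks that contains all optimal points, starting with $\hat G=G$. Take a centroid of the tree of blocks and cut vertices of $\hat G$, counting only blocks. Let $B$ be this centroid or, if it is a cut vertex, any block of $\hat G$ at it. Then each branch hanging from $B$ contains at most half of the blocks of $\hat G$.

Test $B$. In the second case above, return $B$. In the first, replace $\hat G$ by $\hat G\cap(H^*\cup\{s^*\})$, and return $B$ if only $s^*$ remains. There are $O(\log n)$ tests. ∎

### 3.3 The Algorithm

Let $B$ be the block found, and let $L$ be its length. Since $Z$ need not be unimodal on $B$, we do not search it by halving. Instead, we compute the set on which $Z$ is below a given value. The vertices on $B$ and those off $B$ are handled separately. For $x\in B$, let $C(x)=\max_{q\in V(B)}R(x,q)$.

**Lemma 3.6.** *In $O(n\log^2n)$ time, we can compute a set $Q_J\subseteq V(B)$ for each cell $J$ such that $\sum_J|Q_J|=O(n)$ and $C=\max_{q\in Q_J}R(\cdot,q)$ on $J$.*

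*Proof.* Measure positions along $B$ from a vertex, going around twice. We first show that

$$R(x,q)+R(x',q')\ge R(x,q')+R(x',q)\qquad\text{for } x\le x'\le q\le q'\le x+L. \tag{3}$$

By (1), on $B$ the function $R(x,q)$ is the sum of a function of $x$, a function of $q$, and $\sum_s r(B,s)\max\{d(s,x),d(s,q)\}$. It thus suffices to prove (3) for one such maximum. This maximum is the integral over $t\ge0$ of the indicator that $x$ or $q$ lies in $K_t=\{z\in B:d(s,z)>t\}$, so it suffices to prove (3) for the indicator.

The set $K_t$ is an arc. If it contains at least two of $x,x',q,q'$, it contains two cyclically consecutive ones, and the left side is 2. Otherwise the two sides are equal. This proves (3).

For $x\in[0,L]$, let $q(x)$ be the largest position in $[x,x+L]$ of a vertex attaining $C(x)$. This function is nondecreasing. Indeed, if $x<x'$ and $q(x')<q(x)$, then (3) with $q=q(x')$ and $q'=q(x)$ shows that $q(x)$ also attains $C(x')$, contradicting the choice of $q(x')$.

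Compute $q(x)$ at the middle cell endpoint by a scan, split the candidates there, and recurse. This gives $q(x)$ at all cell endpoints with $O(n\log n)$ evaluations of $R$. For $J=[x,x']$, let $Q_J$ consist of the vertices with positions in $[q(x),q(x')]$. ∎

**Lemma 3.7.** *Given the sets $Q_J$ and a number $\lambda$, the cells that contain a point with $Z(x)<\lambda$ can be listed in $O(n\log^2n)$ time.*

*Proof.* Let $X=\{x\in B:C(x)\le\lambda\}$ and $X'=\{x\in B:C(x)<\lambda\}$. Each meets every cell in an interval. By Lemmas 3.2 and 3.6, these intervals can be computed in $O(n\log^2n)$ time.

Let $y$ be a vertex off $B$ with projection $q$. Consider one of the two half-cycles from $q$ to its antipode, ordered away from $q$. It is a union of cells. Call a point $x$ on it *blocked* if $R(x,y)\ge\lambda$. If $x\in X$ is blocked, then $R(x,y)\ge\lambda\ge R(x,q)$. By Lemma 3.4, every later point of the half-cycle is then blocked as well.

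Consequently, binary search over the far endpoints of the nonempty intervals $X\cap J$ finds the first such interval that has a blocked point, if there is one. Lemma 3.2 then gives its first blocked point $z$. On this half-cycle, the blocked points of $X$ are exactly the points of $X$ in the closed arc from $z$ to the antipode. Finding this arc takes $O(\log^2n)$ time.

The set $\{x\in B:Z(x)<\lambda\}$ is $X'$ with these at most $2n$ arcs removed. We obtain it by sorting the endpoints and sweeping. ∎

The complete algorithm is as follows.

**Algorithm 1.** CACTUS_MEDIAN($G$)

```
begin
1  B ← a block containing an optimal point         // Lemma 3.5
2  compute the probes and the sets Q_J for B       // Lemmas 3.1, 3.6
3  I ← the set of all cells of B
4  while I is not empty do
5  begin
6     J ← a uniformly random cell of I
7     x ← a minimizer of Z on J                    // Lemma 3.3
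8     I ← the cells having a point z with Z(z) < Z(x)   // Lemma 3.7
9  end
10 return x
end
```

The loop ends only when $x$ minimizes $Z$ on $B$, so the output is always optimal. Lines 1–3 and each iteration take $O(n\log^2n)$ time. A cell survives an iteration only if its minimum is strictly smaller than that of the random cell $J$. Thus the expected size of $I$ is at least halved each time, and the expected number of iterations is $O(\log n)$. We have proved the following.

**Theorem 3.8.** *A minmax regret 1-median of a cactus can be found in $O(n\log^3n)$ expected time.*

## 4 Minmax Regret 1-Median on a Theta Graph

A *theta graph* consists of three internally disjoint paths with the same two ends. A connected graph is a cactus if and only if it has no theta subgraph.

In *MaxConv LowerBound* [13], the input is three integer sequences $(a_i)$, $(b_i)$, $(c_i)$, $0\le i<N$, with absolute values at most $U\geq1$. The question is whether

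$$\varphi(k)=\max_{0\le j\le k}(a_{k-j}+b_j)-c_k$$

is nonnegative for all $0\le k<N$. We know no faster method than computing the whole $(\max,+)$-convolution. For this, truly subquadratic time was achieved only recently [3], and near-linear time is not known. We show that a minmax regret 1-median yields $\min_k\varphi(k)$. Throughout, $N$ is sufficiently large.

### 4.1 The Construction

Let $D=N^2$ and $W=N^2U$. Join two vertices $o,o'$ by three paths of length $5D$. Write $(i,s)$ for the point of the $i$-th path at distance $s$ from $o$. The distance between $(i,s)$ and $(i',s')$ is $|s-s'|$ if $i=i'$, and $\min\{s+s',\,10D-s-s'\}$ otherwise. Define

$$x(\xi)=(1,\,2D+\xi)\quad(|\xi|\le4N),\qquad y(\eta)=(2,\,4D+\eta)\quad(\eta=0,2,\dots,2N-2).$$

The vertices are $o$, $o'$, the points $y(\eta)$, and the points that receive weight below. Intervals placed at the same point are added, and all other vertices have weight zero. For $|s|\le4N$, the distance formula gives the following contributions to $R(x(\xi),y(\eta))$.

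| Position | Interval | Contribution |
|---|---|---|
| $(2,D+s)$ | $[0,w]$ | $w(\xi-\eta+2s)^+$ |
| $(3,2D+s)$ | $[0,w]$ | $w(\xi+\eta+2s)^+$ |
| $(2,3D+s)$ | $[w,w]$ | $w(4D+s-\eta-\lvert\xi+s\rvert)$ |
| $(2,4D+s)$ | $[w,w]$ | $w(4D-s-\xi-\lvert\eta-s\rvert)$ |

Up to affine terms, we can therefore produce convex functions of $\xi-\eta$ and of $\xi+\eta$, and concave functions of $\xi$ and of $\eta$. Adding a parabola makes any sequence convex, and the four parabolas can be made to cancel.

Let $K=8U$, and put $a_i=-4U$ for $i\notin[0,N)$. For an integer $\xi$, let $p(\xi)=-c_k$ if $\xi=2k$ with $0\le k<N$, and $p(\xi)=8U$ otherwise. Define

$$\begin{aligned}
g_1(z)&=Kz^2+a_{z/2},\quad g_2(z)=Kz^2 &&(z\text{ even},\ |z|\le6N),\\
f(\xi)&=-2K\xi^2+p(\xi) &&(\xi\text{ an integer},\ |\xi|\le4N),\\
h(\eta)&=-2K\eta^2+b_{\eta/2} &&(\eta=0,2,\dots,2N-2),
\end{aligned}$$

and interpolate linearly. The second differences of the parabolas are $8K$, $8K$, $-4K$, and $-16K$. Those of $a$, $p$, and $b$ are at most $10U$, $18U$, and $4U$ in absolute value. Hence $g_1,g_2$ are convex and $f,h$ are concave, with all slope changes $O(U)$ and all slopes $O(NU)$. Let

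$$\Psi(\xi,j)=g_1(\xi-2j)+g_2(\xi+2j)+f(\xi)+h(2j).$$

We place three kinds of weights.

*Light weights.* For each breakpoint of $g_1,g_2,f,h$, place one weight according to the first, second, third, or fourth row of the table, respectively, so as to produce the slope change there. These $O(N)$ weights total $O(NU)$. Together they contribute $\Psi(\xi,\eta/2)+\alpha\xi+\beta\eta$ plus a constant, where $\alpha,\beta=O(NU)$.

*Anchors.* Place exactly known weights at $o$, $(3,2D)$, $y(0)$, and $y(2N-2)$. Per unit of weight and up to constants, they contribute $\xi-\eta$, $\xi+\eta$, $-\xi-\eta$, and $-\xi+\eta$. Give them the weights $W-(\alpha-\beta)/2$, $W-(\alpha+\beta)/2$, $W$, and $W$. This cancels $\alpha\xi+\beta\eta$.

*The attractor.* Give $x(0)$ the interval $[0,\,2WD/N]$. It contributes nothing to $R(x(\xi),y)$ when $d(x(0),y)\ge4N$.

Thus, for a constant $\Lambda$,

$$R(x(\xi),y(2j))=\Lambda+\Psi(\xi,j). \tag{4}$$

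### 4.2 The Reduction

For $|\xi|\le 4N$, let $k(\xi)$ be an index $k\in\{0,\dots,N-1\}$ with $2k$ nearest to $\xi$.

**Lemma 4.1.** *We have $\max_j\Psi(\xi,j)\ge\varphi(k(\xi))$, with equality if $\xi=2k(\xi)$.*

*Proof.* We use $K(\xi-\eta)^2+K(\xi+\eta)^2=2K\xi^2+2K\eta^2$. For $0\le k<N$ it gives $\Psi(2k,j)=a_{k-j}+b_j-c_k\le3U$. An index $j>k$ has $a_{k-j}+b_j\le-3U$ and is worse than $j=0$. So the maximum over $j$ is $\varphi(k)$.

At any other integer $\xi$ we have $\Psi(\xi,j)\ge-4U-U+8U=3U$, since interpolation only raises $Kz^2$. As $\Psi(\cdot,j)$ is linear between consecutive integers, $\Psi(\xi,j)\ge\Psi(2k(\xi),j)$ for all $\xi$ and $j$. ∎

**Lemma 4.2.** *Every nearly optimal point has the form $x(\xi)$ with $|\xi|\le4N$, and $k(\xi)$ minimizes $\varphi$.*

*Proof.* Consider $R(x(\xi),y)$ for $|\xi|\le 4N$. The light weights contribute $O(NUD)=o(WD)$. Moving points by $O(N)$, or rounding the anchor weights to $W$, changes the contribution of the anchors by $o(WD)$. So we may treat the anchors as weights $W$ at $o$, at $(3,2D)$, and twice at $(2,4D)$.

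The sum of the distances to these four points is $14D$ at $x(0)$ and $8D$ at $(2,4D)$. It is $10D$ at each of $o$, $o'$, $(2,D)$, $(2,3D)$, and $(3,2D)$. Every vertex other than $x(0)$ and the $y(\eta)$ is within $O(N)$ of one of these last five points. Hence:

- $R(x(\xi),y(\eta))=(6+o(1))WD$;
- $R(x(\xi),x(0))\le(4+o(1))WD$ when $|\xi|\le2N$, the main term coming from the attractor;
- $R(x(\xi),y)=(4+o(1))WD$ for every other vertex $y$.

By (4) and Lemma 4.1, $Z(x(2k))=\Lambda+\varphi(k)=(6+o(1))WD$ for $0\le k<N$. Also $Z(x(\xi))\ge\Lambda+\varphi(k(\xi))$ for all $|\xi|\le4N$.

All weights other than the attractor total less than $5W$. So a point $x$ with $d(x,x(0))>4N$ has

$$Z(x)\ge R(x,x(0))\ge(2WD/N-5W)\cdot4N=(8-o(1))WD.$$

Thus $Z^*=\Lambda+\min_k\varphi(k)$, and the lemma follows because $\varphi$ takes integer values. ∎

Given $k(\xi)$, we evaluate $\varphi(k(\xi))$ in $O(N)$ time. All weights have bounded denominators, so Lemma 2.1 turns them into positive integers.

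Now let $G_0$ be any fixed connected graph that is not a cactus. Subdivide a theta subgraph $T$ of $G_0$ so that it carries the instance above. Additional vertices of weight zero on $T$ do not change $Z$. Give every edge outside $T$ length $10D$, and every vertex outside $T$ weight zero. Distances in $T$ are unchanged, and they are at most $5D$.

Let $z\notin T$, and let $u$ be a nearest point of $T$. A path from $z$ that first meets $T$ at a point other than $u$ has length at least $5D$. Hence $d(v,z)\ge d(v,u)$ for all $v\in T$, and $F(S,z)\ge F(S,u)$ for all $S$. So $Z$ is unchanged on $T$, and a nearly optimal point $z$ can be replaced by $u$. This gives the following.

**Theorem 4.3.** *Let $G_0$ be a fixed connected graph that is not a cactus. MaxConv LowerBound reduces in $O(N)$ time to finding a minmax regret 1-median of one subdivision of $G_0$ with $O(N)$ vertices. Its lengths and weights are positive integers bounded by $(NU)^{O(1)}$.*

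## 5 Minmax Regret 1-Median on a General Graph

In the *four-set problem*, we are given sets $A,B,T,Y\subseteq\{0,1\}^\ell$ of size $N$. The question is whether for all $a\in A$, $b\in B$, $t\in T$ there is a $y\in Y$ with $\sum_i a_ib_it_iy_i=0$. The *three-set problem* is the variant in which $A$ contains only the all-ones vector.

The $\forall\forall\exists$-OV hypothesis of Bringmann and Chaudhury [7] states that the three-set problem has no $O(N^{3-\varepsilon}\ell^{O(1)})$-time algorithm for any $\varepsilon>0$. We also use its four-set analogue. By the reduction of Williams [16], an $O(N^{4-\varepsilon}\ell^{O(1)})$-time algorithm for four sets would beat exhaustive search by an exponential factor on $\forall\exists$-quantified CNF formulas of unbounded clause width, with three quarters of the variables universal. We know of no such algorithm. The recent subexponential satisfiability algorithms concern bounded width [9].

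### 5.1 Selecting an Edge and a Position

The term $mn^2$ in the bound of [18] counts triples consisting of an edge, a breakpoint on it, and a vertex $y$. We let these three choices represent $(a,b)$, $t$, and $y$.

Let $A,B,Y$ be nonempty sets of vectors in $\{0,\dots,M\}^k$, where $M\geq1$. Give each vector an additional coordinate, numbered 0, with value zero. A *term* is a function

$$w\cdot(\min\{a_i+s,\;b_j+s'\}-y_l)^+,$$

where $w\geq1$, $0\le i,j,l\le k$, and $s,s'\in[-M,M]$ are integers. For $t=1,\dots,N$, let $\Gamma_t(a,b,y)$ be a nonempty sum of terms. Let $\tau$ be the total number of terms.

**Lemma 5.1.** *In time linear in its size, we can construct an instance with nonnegative weights, and an integer $\Lambda$, such that*

$$Z^*=\Lambda+\min_{a,b,t}\ \max_{y\in Y}\Gamma_t(a,b,y).$$

*The graph has $\Theta(|A|+|B|+|Y|+k+\tau)$ vertices, $O(|A||B|+k(|A|+|B|+|Y|)+\tau)$ edges, and a vertex cover of size $|A|+3k+9$.*

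*Proof.* Let $\xi_t=2Mt$ and $D=100(2N+1)M$. Create a vertex for each member of $A$, $B$, and $Y$, and *hubs* $\alpha_i,\beta_i,\gamma_i$ for $0\le i\le k$. All of these have weight zero. For all $a,b,y,i$, add edges

- $(a,b)$ of length $2D$;
- $(a,\alpha_i)$ of length $2D+a_i$, and $(b,\beta_i)$ of length $2D+b_i$;
- $(y,\gamma_i)$ of length $3D+y_i$.

A *client* with parameters $(w,i,j,l,\sigma,\sigma')$ is a vertex with interval $[0,w]$, joined to $\alpha_i$, $\beta_j$, and $\gamma_l$ by edges of lengths $2D+\sigma$, $2D+\sigma'$, and $2D$. An infinite length means that the edge is absent.

For each term of $\Gamma_t$, create a *term client* with the same $w,i,j,l$ and with $\sigma=s-\xi_t$, $\sigma'=s'+\xi_t$. Let $W_1$ be the sum of their values $w$. For $0\le t\le N$, create a *spacer client* with parameters $(W_1,0,0,0,-\xi_t,\xi_{t+1})$, except that $\sigma=\infty$ for $t=0$ and $\sigma'=\infty$ for $t=N$.

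Let $W$ be 100 times the sum of $w$ over all clients. Add six *heavy* vertices, all of whose edges have length $2D$:

- $p_A$, joined to all of $A$, and $p_B$, joined to all of $B$, each with interval $[0,6W]$;
- two vertices joined to all of $A\cup Y$, and two joined to all of $B\cup Y$, each with interval $[0,5W]$.

The size bounds are immediate. The set $A$, the hubs, and the heavy vertices form the vertex cover. Every edge length is within $D/100$ of $2D$ or $3D$, and all contributions to $R$ are nonnegative.

Call $x$ *central* if it lies on an edge $(a,b)$ at distance $D+\xi$ from $a$, with $|\xi|\le D/2$.

*Points that are not central.* If $d(p_A,x)\le3.5D$, then $x$ is $p_A$, is in $A$, or is interior to an edge with an end in $A$. The same holds for $p_B$ and $B$. If both distances are at most $3.5D$, then $x$ is interior to an edge $(a,b)$, the distances are $3D+\xi$ and $3D-\xi$, and $x$ is central. So every other point has $Z(x)>6W\cdot3.5D=21WD$.

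*Contribution of the clients.* Let $x$ be central and $y\in Y$. The only possible two-edge paths from a client $v$ to $a$, $b$, and $y$ pass through $\alpha_i$, $\beta_j$, and $\gamma_l$, respectively. A path with three or more edges has length at least $5.97D$. Therefore

$$d(v,x)=5D+\min\{\xi+a_i+\sigma,\;-\xi+b_j+\sigma'\},\qquad d(v,y)=5D+y_l .$$

At $\xi=\xi_t$, the term clients of $\Gamma_t$ contribute exactly $\Gamma_t(a,b,y)$ to $R(x,y)$. The other term clients contribute nothing, because $|\xi_t-\xi_{t'}|\ge2M$ for $t'\ne t$.

For general $\xi$, let $\xi_t$ be the nearest of $\xi_1,\dots,\xi_N$. The spacers contribute $W_1|\xi-\xi_t|$, while the contribution of the term clients differs from its value at $\xi_t$ by at most $W_1|\xi-\xi_t|$. Hence the clients contribute at least $\Gamma_t(a,b,y)$, with equality when $\xi=\xi_t$. Moreover, since $d(v,x)\le6D$, they contribute at most $0.06WD$ to $R(x,z)$ for every vertex $z$.

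*Contribution of the heavy vertices.* A heavy vertex is at distance $3D+\xi$ from the central point $x$ if it is joined to $A$, and at distance $3D-\xi$ otherwise. Both are at most $3.5D$, so it contributes to $R(x,z)$ only if $z$ is that vertex or one of its neighbors. The total is therefore

- exactly $20WD$ for $z\in Y$;
- at most $16W(D+|\xi|)$ for $z\in A\cup B$;
- at most $6W(3D+|\xi|)$ for a heavy $z$, and zero for every other $z$.

At $\xi=\xi_t\le D/100$, each $z\notin Y$ thus has $R(x,z)\le18.12WD$. Consequently

$$Z(x)=20WD+\max_{y\in Y}\Gamma_t(a,b,y)\le20.06WD$$

at these points. Every other central point is no better than the nearest such point on its edge, and every point that is not central is worse. The lemma holds with $\Lambda=20WD$. ∎

Since $Z^*$ is an integer, any nearly optimal point $x$ gives $Z^*=\lfloor Z(x)\rfloor$. By (1), $Z(x)$ can be computed in $O(mn+n^2\log n)$ time. In view of Lemma 2.1, an algorithm for positive weights thus computes $\min\max\Gamma_t$ with this much additional time.

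### 5.2 The Lower Bounds

Consider the four-set problem. Append to each vector of $A$, $B$, and $Y$ the complements of its bits, written $\bar a_i,\bar b_i,\bar y_i$. Thus $k=2\ell$ and $M=1$. A constant 1 inside a term is coordinate 0 plus the shift 1.

For $t\in T$, the sum $\Gamma_t$ receives the following for each $1\le i\le\ell$. If $t_i=0$, it receives the term $(\min\{1,1\}-y_0)^+=1$. If $t_i=1$, it receives

$$(\min\{1,1\}-y_i)^++(\min\{\bar a_i,1\}-\bar y_i)^++(\min\{a_i,\bar b_i\}-\bar y_i)^+=1-a_ib_iy_i .$$

Then $\Gamma_t(a,b,y)=\ell-\sum_ia_ib_it_iy_i$. The answer is yes if and only if $\min\max\Gamma_t=\ell$.

Fix $\mu\in[1,2]$. Split $A$ into $O(N^{2-\mu})$ groups of at most $\lceil N^{\mu-1}\rceil$ vectors, and apply Lemma 5.1 to each group. Each instance has $n=\Theta(N\ell)$ and $m=O(N^\mu+N\ell)=O(n^\mu)$. The three-set problem needs a single instance, with $m=O(n)$. We obtain the following.

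**Theorem 5.2.** *Let $\mu\in[1,2]$ and $0<\varepsilon<1$. Suppose that a minmax regret 1-median can be found in $O(n^{\mu+2-\varepsilon})$ time on graphs with $O(n^\mu)$ edges and polynomially bounded positive integer data. Then the four-set problem can be solved in $O(N^{4-\varepsilon}\ell^{O(1)})$ time. If $\mu=1$, the $\forall\forall\exists$-OV hypothesis also fails.*

For the three-set problem, this construction has a vertex cover of size $O(\ell)$. When $\ell\le c\log_2N$, we can reduce the size to a constant by handling many bits with one hub.

Fix $0<\varepsilon<1$. Cut each vector into $L=O(c/\varepsilon)$ segments of $\beta=\lfloor(\varepsilon/12)\log_2N\rfloor$ bits, padding with zeros, and let $q=2^\beta$. Read each segment as an integer in $[0,q)$. For $b\in B$, let $u_j$ be $q$ times one plus its $j$-th segment. For $y\in Y$, let $v_j$ be its $j$-th segment. The difference $u_j-v_j\in[1,q^2]$ determines both segments, because $u_j$ is the least multiple of $q$ that is not below it.

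Let $M=4Lq^4$. We use the following coordinates, padded with zeros to $k=2L+1$:

- for $b$, the numbers $u_j$ and $u^*=M-2\sum_ju_j^2$;
- for $y$, the numbers $v_j$, $q-v_j$, and $v^*=2\sum_jv_j^2$.

Let $A$ now consist of the zero vector, and take $s=M$ in every term. Then $w(b_j+s'-y_l)^+$ is a term whenever $|s'|\le M$ and $b_j+s'\le M$ for all $b$.

For $t\in T$ and an integer $z$, let $g_{t,j}(z)=1$ if $z$ is the difference that encodes two segments having no common 1 with the $j$-th segment of $t$, that is, if no position is 1 in all three. Let $g_{t,j}(z)=0$ otherwise. Both $(z^+)^2$ and $(z^+)^2+g_{t,j}(z)$ vanish for $z\le0$ and have nonnegative integer second differences. Any such function $\Phi$ satisfies

$$\Phi(z)=\sum_{0\le i<2q^2}\bigl(\Phi(i+1)-2\Phi(i)+\Phi(i-1)\bigr)(z-i)^+\qquad\text{for integers } z\le2q^2 .$$

Since $u_j+v_j=u_j+q-(q-v_j)$ and $u^*\ge v^*$, the function

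$$\Gamma_t=(u^*-v^*)^++\sum_{j=1}^{L}\Bigl[(u_j-v_j)^2+g_{t,j}(u_j-v_j)+(u_j+v_j)^2\Bigr]=M+\sum_{j=1}^Lg_{t,j}(u_j-v_j)$$

is a sum of $O(Lq^2)$ terms. The answer to the three-set problem is yes if and only if $\min\max\Gamma_t=M+L$.

Lemma 5.1 gives a graph with $n=O(N^{1+\varepsilon/6})$, $m=O(n)$, and a vertex cover of size $O(c/\varepsilon)$. As $(1+\varepsilon/6)(3-\varepsilon)\le3-\varepsilon/2$, we obtain the following.

**Theorem 5.3.** *Let $0<\varepsilon<1$. Suppose that for every constant $k$, a minmax regret 1-median can be found in $O(n^{3-\varepsilon})$ time on graphs with a vertex cover of size $k$ and polynomially bounded positive integer data. Then, for every constant $c$, the three-set problem with $\ell\le c\log_2N$ can be solved in $O(N^{3-\varepsilon/2})$ time.*

A graph with a vertex cover of size $k$ has treewidth at most $k$. So the conclusion also follows from such algorithms for every constant treewidth.

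## 6 Concluding Remarks

The near-linear complexity of the problem on trees extends to cacti, and any further extension to the subdivisions of a fixed graph would carry over to MaxConv LowerBound. Several questions remain. Is there a deterministic $O(n\log n)$-time algorithm on a cactus? The treewidth in Theorem 5.3 grows as $\varepsilon$ decreases, so the exponent for treewidth two is open. Finally, it would be interesting to derive Theorem 5.2 from an orthogonal vectors problem without quantifier alternation.

## References

1. Abboud, A., Vassilevska Williams, V., Wang, J.: Approximation and fixed parameter subquadratic algorithms for radius and diameter in sparse graphs. *Proc. SODA* (2016) 377–391
2. Aggarwal, A., Klawe, M. M., Moran, S., Shor, P., Wilber, R.: Geometric applications of a matrix-searching algorithm. *Algorithmica* **2** (1987) 195–208
3. Alman, J., Vassilevska Williams, V.: Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs. arXiv:2610.06783 (2026)
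4. Averbakh, I., Berman, O.: Minmax regret median location on a network under uncertainty. *INFORMS Journal on Computing* **12** (2000) 104–110
5. Averbakh, I., Berman, O.: An improved algorithm for the minmax regret median problem on a tree. *Networks* **41** (2003) 97–103
6. Bhattacharya, B., Kameda, T., Song, Z.: A linear time algorithm for computing minmax regret 1-median on a tree network. *Algorithmica* **70** (2014) 2–21
7. Bringmann, K., Chaudhury, B. R.: Polyline simplification has cubic complexity. *Proc. SoCG* (2019); arXiv:1810.00621
8. Brodal, G. S., Georgiadis, L., Katriel, I.: An $O(n\log n)$ version of the Averbakh–Berman algorithm for the robust median of a tree. *Operations Research Letters* **36** (2008) 14–18
9. MIT Hardness Group, Brunner, J., Demaine, E. D., Frei, F., Gomez, T., Hecher, M., Li, J., Lynch, J.: ETH is dead, long live SH. arXiv:2611.02650 (2026)
10. Burkard, R. E., Krarup, J.: A linear algorithm for the pos/neg-weighted 1-median problem on a cactus. *Computing* **60** (1998) 193–215
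11. Chen, M.-L., Francis, R. L., Lawrence, J. F., Lowe, T. J., Tufekci, S.: Block-vertex duality and the one-median problem. *Networks* **15** (1985) 395–412
12. Cole, R.: Slowing down sorting networks to obtain faster sorting algorithms. *Journal of the ACM* **34** (1987) 200–208
13. Cygan, M., Mucha, M., Węgrzycki, K., Włodarczyk, M.: On problems equivalent to (min,+)-convolution. *ACM Transactions on Algorithms* **15** (2019), Article 14
14. Megiddo, N.: Applying parallel computation algorithms in the design of serial algorithms. *Journal of the ACM* **30** (1983) 852–865
15. Megiddo, N.: Linear-time algorithms for linear programming in $R^3$ and related problems. *SIAM Journal on Computing* **12** (1983) 759–776
16. Williams, R.: A new algorithm for optimal 2-constraint satisfaction and its implications. *Theoretical Computer Science* **348** (2005) 357–365
17. Williams, R.: On the difference between closest, furthest, and orthogonal pairs: nearly-linear vs barely-subquadratic complexity. *Proc. SODA* (2018) 1207–1215
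18. Yu, H.-I, Lin, T.-C., Wang, B.-F.: Improved algorithms for the minmax regret 1-median problem. *Proc. COCOON*, LNCS 4112 (2006) 52–62. Journal version in *ACM Transactions on Algorithms* **4** (2008)
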